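# Compact discrete duals of Daubechies scaling functions for every order and every integer oversampling factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact discrete dual of a scaling function is a finite formula that recovers scaling coefficients exactly from equispaced samples. Such duals underlie fast wavelet approximation on general domains. They are known to exist for B-splines, and have been found experimentally for Daubechies scaling functions of low order. We prove that they exist for every order $p\ge2$, every real spectral factor and every integer oversampling factor $q\ge2$. At most $4p-5$ samples are needed, all inside the support of the scaling function. Without oversampling there is no compact dual, but periodic interpolation is uniquely solvable for every number of points. The proofs are 2-adic. In particular, we show that a 2-adic disc separates the zeros of the polynomials generated by the integer and the half-integer samples.

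**Keywords** Daubechies wavelets, discrete duals, oversampling, local reconstruction, Zak transform, 2-adic valuation

**Mathematics Subject Classification (2020)** 42C40, 65T60, 94A20, 11S05

## 1 Introduction

Wavelet algorithms operate on scaling coefficients, whereas functions are usually known through samples. The conversion is simplest when a finitely supported sequence is biorthogonal to the sampled translates of the scaling function. Coppé and Huybrechs [4] use such compact discrete duals to build the sparse matrix $Z$ of the AZ algorithm, on which their fast approximation method for general domains depends. For B-splines they proved that compact duals exist for every integer oversampling factor $q\ge2$ [3, Theorem 2.2]. For Daubechies scaling functions they report experiments, with duals for `db2`, `db3` and `db4`. We ask whether the whole family has this property, or whether some orders fail on some grids.

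A compact dual exists precisely when the polyphase components of the sampled function have no common non-zero root. Criteria of this kind are well known for filter banks [5] and for sampling in shift-invariant spaces [7, 9], and generic filters satisfy them [12]. The closest general result is due to Sun [13]. He proved that local reconstruction is possible from sufficiently dense samples and, for a refinable generator, from $\{x_0,x_1\}+\mathbb Z$ for almost every pair $(x_0,x_1)$. These results do not decide the question for a prescribed grid such as $\frac12\mathbb Z$, and the criterion requires a new computation for each order. We know of no earlier result that covers all Daubechies orders on a fixed grid.

We show that there are no exceptions. For each order $p\ge2$ and each integer $q\ge2$ there is a dual that uses at most $4p-5$ points of $\frac1q\mathbb Z\cap[1,2p-2]$. This holds for every real spectral factor, including the extremal phase and least asymmetric ones. The restriction $q\ge2$ is necessary. For $q=1$ we prove instead that the periodic collocation matrix is invertible in every size.

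The polynomials involved have non-real zeros already for `db2`, so real interlacing is not available. We measure distances 2-adically instead. All zeros of the half-integer polynomial then lie in a fixed disc around $1$, and no zero of the integer polynomial does. The main step concerns a truncated binomial series whose zeros form clusters according to the binary digits of $p-1$. Reading a Newton polygon off the digits of the degree is an idea that Coleman used for the truncated exponential [2]. Newton polygons were applied to truncated binomial expansions in [8]. Those papers concern irreducibility and Galois groups.

In §2 we recall the scaling functions and reduce the problem to one about common zeros. Valuations are introduced in §3 and applied to the integer samples in §4. The truncated binomial series is studied in §5. We separate the zeros in §6, obtain the duals in §7 and conclude in §8.

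## 2 Daubechies scaling functions and discrete duals

### 2.1 Scaling functions

Throughout, $p\ge2$, $n=p-1$ and $L=2p-1$. A *Daubechies mask* of order $p$ is a real polynomial $a(z)=\sum_{k=0}^La_kz^k$ with $a(1)=2$ and

$$a(z)a(1/z)=4(1-y)^p\sum_{k=0}^n\binom{n+k}{k}y^k,\qquad y=-\frac{(z-1)^2}{4z}.\tag{1}$$

We use the following standard properties [6, Chapters 6 and 7]. We have $a_0a_L\ne0$, the mask has a zero of order $p$ at $-1$, and

$$a(z)a(1/z)+a(-z)a(-1/z)=4.\tag{2}$$

The associated scaling function $\phi$ is real, continuous and supported in $[0,L]$, with

$$\phi(t)=\sum_ka_k\phi(2t-k),\qquad\sum_k\phi(t+k)=1.$$

Continuity follows from a decay estimate for $|\hat\phi|$, which does not depend on the spectral factor. We write $z_1,\dots,z_L$ for the zeros of $a$, and $a_-(z)=a(-z)$. Zeros are always counted with multiplicity.

For $0\le x<1$ we collect samples in the Zak transform [10]

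$$Z_x(z)=\sum_{k=0}^{L-1}\phi(x+k)z^k,\qquad B=Z_0,\quad C=Z_{1/2}.$$

Then $Z_x(1)=1$ and $B(0)=0$. The two-scale relation becomes

$$a(z)Z_x(z)=Z_{x/2}(z^2)+zZ_{(x+1)/2}(z^2).\tag{3}$$

In particular,

$$a(z)B(z)=B(z^2)+zC(z^2),\qquad 2B(z^2)=a(z)B(z)+a(-z)B(-z).\tag{4}$$

### 2.2 Discrete duals

As in [4], a *compact discrete dual* with oversampling factor $q$ is a finitely supported sequence $\tilde b$ such that

$$\sum_m\tilde b_m\,\phi\!\left(\tfrac mq-k\right)=\delta_{0k},\qquad k\in\mathbb Z.\tag{5}$$

Every $f=\sum_kc_k\phi(\cdot-k)$ then satisfies $c_k=\sum_m\tilde b_mf(k+m/q)$.

For $0<x<1$, consider the $4p-5$ points

$$T_x=\{1,\dots,L-1\}\cup\{1+x,\dots,L-2+x\}.$$

The translates $\phi(\cdot-k)$ with $|k|>L-2$ vanish on $T_x$, and $4p-5$ translates remain. The next lemma is the usual Sylvester matrix argument.

**Lemma 1.** *If $B(z)/z$ has degree $L-2$ and has no zero in common with $Z_x$, then the matrix $(\phi(t-k))_{t\in T_x,\,|k|\le L-2}$ is invertible.*

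*Proof.* Suppose that $\sum_{t\in T_x}\lambda_t\phi(t+k)=0$ for all $k$. Multiplying by $z^{k+L-2}$ and summing over $k$ gives

$$\frac{B(z)}z\sum_{j=1}^{L-1}\lambda_jz^{L-1-j}+Z_x(z)\sum_{j=1}^{L-2}\lambda_{j+x}z^{L-2-j}=0.$$

The second sum is divisible by $B(z)/z$ and has degree at most $L-3$. Hence it vanishes, and so does the first. ∎

## 3 Valuations

### 3.1 Discs and division

The field $\mathbb C$ is isomorphic to the completed algebraic closure of the 2-adic numbers [11, Chapter 3]. We fix an isomorphism. It gives a valuation $v:\mathbb C\to\mathbb Q\cup\{\infty\}$ with

$$v(2)=1,\qquad v(\alpha\beta)=v(\alpha)+v(\beta),\qquad v(\alpha+\beta)\ge\min(v(\alpha),v(\beta)).$$

The last relation is an equality when $v(\alpha)\ne v(\beta)$. From now on, discs and convergence refer to $v$. If $s(k)$ is the number of ones in the binary expansion of $k$, then

$$v(k!)=k-s(k),\qquad v\binom{i+j}{i}=s(i)+s(j)-s(i+j).\tag{6}$$

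For rational $\rho$, let $D=D(c,\rho)=\{z:v(z-c)\ge\rho\}$. A series $f=\sum_{k\ge0}f_k(z-c)^k$ is *analytic on $D$* if $v(f_k)+k\rho\to\infty$. We then put

$$v_D(f)=\min_k\,(v(f_k)+k\rho).$$

We need three standard facts, see [1, §§5.1–5.2] and [11, Chapter 6].

* **(A)** For analytic $f$ we have $v_D(f)=\min_{z\in D}v(f(z))$. Moreover $v_D(fg)=v_D(f)+v_D(g)$, so $v_D$ extends to a valuation on quotients.
* **(B)** The number of zeros of $f\ne0$ in $D$ is the largest $k$ that attains the minimum defining $v_D(f)$. If there are no zeros, then $1/f$ is analytic. If $v_D(f-g)>v_D(g)$, then $f$ and $g$ have equally many zeros in $D$.
* **(C)** Let $g$ be a polynomial with all its zeros in $D$. Every analytic $f$ can be written uniquely as $f=gQ+R$, with $Q$ analytic and $R$ a polynomial of degree less than $\deg g$. Both $v_D(gQ)$ and $v_D(R)$ are at least $v_D(f)$.

For a polynomial $f$, let $f_D$ be the monic polynomial whose zeros are those of $f$ in $D$. Note that $v_D(f_D)=\rho\deg f_D$.

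**Lemma 2.** *Let $f,g$ be non-zero polynomials with $v_D(f-g)\ge v_D(g)+\gamma$, where $\gamma>0$. Then $\deg f_D=\deg g_D$, and $f_D-g_D$ is the remainder of $(f-g)f_D/f$ on division by $g_D$. In particular, $v_D(f_D-g_D)\ge v_D(g_D)+\gamma$.*

*Proof.* The degrees agree by (B), and $e=f_D/f$ is analytic on $D$. We have $f_D=ge+(f-g)e$, where $ge$ is an analytic multiple of $g_D$. Since $\deg(f_D-g_D)<\deg g_D$, this identifies the remainder. The estimate follows from (C) and $v_D(e)=v_D(g_D)-v_D(g)$. ∎

### 3.2 Two discs around 1

The zeros will be located relative to the discs

$$\mathbb D=D(1,1)\ \subset\ \mathbb E=D(1,\tfrac12).$$

Both are invariant under $z\mapsto-z$ and $z\mapsto1/z$, and Laurent polynomials are analytic on both. From $z^2-1=(z-1)(z+1)$ we see that $z\in\mathbb E$ if and only if $z^2\in\mathbb D$, and that $v(z^2-1)\ge2$ on $\mathbb D$. Hence, if $f$ is analytic on $\mathbb D$, then $f(z^2)$ is analytic on $\mathbb E$ and

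$$v_{\mathbb E}(f(z^2))=v_{\mathbb D}(f),\qquad v_{\mathbb D}(f(z^2)-f(1))\ge v_{\mathbb D}(f-f(1))+1.\tag{7}$$

## 4 The integer samples

We first locate the zeros of the mask.

**Lemma 3.** *All zeros of $a$ lie in $\mathbb E$, and $v_{\mathbb D}(a)=v_{\mathbb D}(a_-)=1$.*

*Proof.* By (6), the coefficient of $y^n$ in the sum in (1) has valuation $s(n)$. Since $s(2n-j)\le s(n-j)+s(j)$, the coefficient of $y^{n-j}$ has valuation

$$s(n)+s(n-j)-s(2n-j)\ge s(n)-j.$$

The leading term therefore dominates when $v(y)<-1$. So every zero $z$ of $a$ has $v(y)\ge-1$. Then $z+1/z=2-4y$ forces $v(z)=0$, and $(z-1)^2=-4yz$ gives $z\in\mathbb E$.

On $\mathbb D$ we have $v(y)\ge0$. Thus the right-hand side of (1) has valuation at least $2$ there, with equality at $z=1$. By (A) and the symmetries of $\mathbb D$, the functions $a(z)$, $a(1/z)$ and $a(-z)$ have the same $v_{\mathbb D}$, which must be $1$. ∎

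Orthogonality allows us to invert the two-scale relation. Put

$$H(z)=\tfrac12\big(a(1/z)+a(-z)\big).$$

Taking the even or odd part of (3) gives $2z^\varepsilon Z_{(x+\varepsilon)/2}(z^2)\equiv aZ_x$ modulo $a_-$, for $\varepsilon\in\{0,1\}$. By (2) we have $Ha\equiv2$. Therefore, in the ring of Laurent polynomials,

$$Z_x(z)\equiv H(z)\,z^\varepsilon Z_{(x+\varepsilon)/2}(z^2)\pmod{a_-}.\tag{8}$$

As $\deg Z_x<L$, the left-hand side is the remainder of the right-hand side in the division (C) on $\mathbb E$.

**Proposition 4.** *We have $v_{\mathbb D}(B-1)\ge\frac12$. In particular, $B$ has no zeros in $\mathbb D$.*

*Proof.* We first show that

$$v_{\mathbb D}(H-1)\ge\tfrac12,\qquad v_{\mathbb E}(H/a_-)\ge-\tfrac12.\tag{9}$$

By Lemma 3, $h=a/2$ is a polynomial in $(z-1)/2$ whose coefficients have non-negative valuation. For $z\in\mathbb D$ we have $v(z-1/z)\ge2$, so $v(h(\pm z)-h(\pm1/z))\ge1$. Up to terms of valuation at least $1$,

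$$H(z)^2\equiv h(1/z)^2+h(-z)^2\equiv h(z)h(1/z)+h(-z)h(-1/z)=1.$$

Hence $(H-1)^2=H^2-1-2(H-1)$ has valuation at least $1$. This is the first estimate. For the second, write

$$\frac{a(1/z)}{a(-z)}=\prod_{i=1}^L\left(1-\frac{z+1/z}{z+z_i}\right).$$

Here $v_{\mathbb E}(z+1/z)=1$ and $v_{\mathbb E}(z+z_i)=\frac12$. The product thus differs from $1$ by a function with $v_{\mathbb E}\ge\frac12$, and so $v_{\mathbb E}(2H/a_-)\ge\frac12$.

Now let $\beta=v_{\mathbb D}(B)$. Since $B(1)=1$, we have $\beta\le0$. By (8),

$$B-1=(H-1)+H\,(B(z^2)-1)-a_-Q,$$

where $Q$ is the quotient of $HB(z^2)$ by $a_-$. By (C), (7) and (9),

$$v_{\mathbb D}(Q)\ge v_{\mathbb E}(Q)\ge\beta-\tfrac12.$$

The three terms therefore have $v_{\mathbb D}$ at least $\frac12$, $\beta+1$ and $\beta+\frac12$. We obtain $v_{\mathbb D}(B-1)\ge\beta+\frac12$. This implies $\beta\ge\min(0,\beta+\frac12)$, so $\beta=0$. ∎

## 5 A truncated binomial series

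This section concerns only the mask. By (2), the function $a(z)a(1/z)-2$ is odd. We may therefore define polynomials $\Delta$ and $M$ of degree $L$ by

$$\Delta(z^2)=a(z)a(-z),\qquad M(z^2)=z^L\big(a(z)a(1/z)-2\big).$$

We have $\Delta(w)=-a_L^2\prod_i(w-z_i^2)$, so all zeros of $\Delta$ lie in $\mathbb D$. Let

$$M_1=M+\frac{a_0}{a_L}\Delta,$$

which has degree at most $L-1$. We will see in §6 that $2C$ is close to $M_1$. The aim here is to locate the zeros of $M_1$.

### 5.1 A change of variable

Substitute $w=(1+2u)/(1-2u)$ and define the polynomials

$$S(u)=\tfrac12(1-2u)^LM(w),\qquad\Gamma(u)=\tfrac12(1-2u)^L\Delta(w).$$

From (2) we get $M(w)^2=w^L(4-\Delta(w)\Delta(1/w))$. In the new variable this reads

$$G(u):=-\Gamma(u)\Gamma(-u)=S(u)^2-(1-4u^2)^L.\tag{10}$$

Since $M(w)=w^LM(1/w)$, the polynomial $S$ is even, of degree at most $2n$. Also $S(0)=1$, and $\Gamma$ vanishes to order $p$ at $0$. By (10), $S$ is a Taylor polynomial of $(1-4u^2)^{L/2}$:

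$$S(u)=\sum_{k=0}^nc_ku^{2k},\qquad c_k=(-4)^k\binom{L/2}{k},\qquad v(c_k)=s(k).\tag{11}$$

The valuation follows from (6), because $L$ is odd.

Write $2n=m_1+\dots+m_r$, where $m_1>\dots>m_r\ge2$ are powers of two. For $j\le r$, the largest integer not exceeding $2n$ that has at most $j$ binary ones is $m_1+\dots+m_j$. Thus, for $\rho>0$,

$$\nu(\rho):=v_{D(0,-\rho)}(S)=\min_{0\le j\le r}\big(j-(m_1+\dots+m_j)\rho\big),\tag{12}$$

and only the terms of $S$ of degree $m_1+\dots+m_j$ can attain the minimum. By (B), $S$ has exactly $m_j$ zeros of valuation $-1/m_j$.

Where $S^2$ dominates in (10), the zeros of $\Gamma$ are close to those of $S$.

**Lemma 5.** *Let $D=D(c,\rho)\subset D(0,-\frac12)$. Suppose that $\sigma=\min(1,v(2c)-\rho)>0$ and $v_D(S)\le-1$. Then $S_D$ is even, $\deg\Gamma_D=\deg S_D$, and*

$$v_D\big(\Gamma_D(u)\Gamma_D(-u)-S_D^2\big)\ge2v_D(S_D)+2,\qquad v_D(\Gamma_D-S_D)\ge v_D(S_D)+\sigma.$$

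*Proof.* Write $u=c+\eta X$ with $v(\eta)=\rho$. The map $u\mapsto-u$ becomes $X\mapsto-X-2c/\eta$. Hence $D=-D$, and every polynomial $F$ satisfies $v_D(F(u)\pm F(-u))\ge v_D(F)+\sigma$.

Since $S$ is even and $S(0)\ne0$, the factor $S_D$ is even. By (10) we have $v_D(G-S^2)=0\ge v_D(S^2)+2$. Lemma 2 gives the equality of degrees and, with $G_D=\Gamma_D(u)\Gamma_D(-u)$, the first estimate.

With $F=\Gamma_D-S_D$ we have

$$\Gamma_D(u)\Gamma_D(-u)-S_D^2=F(u)F(-u)+S_D\,\big(F(u)+F(-u)\big).\tag{13}$$

Suppose that $\gamma=v_D(F)-v_D(S_D)<\sigma$. Then the first term on the right dominates, and (13) has valuation $2v_D(S_D)+2\gamma$. As $\gamma<1$, this contradicts the first estimate. ∎

### 5.2 Sums of zeros

In this subsection we assume $n\ge2$, and we put $m=m_1/2\ge2$. We write $\tau(D)$ for the sum of the zeros of $\Gamma$ in $D$. We evaluate it first on a central disc and then on the remaining clusters.

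**Lemma 6.** *The disc $D_0=D(0,-1/m)$ contains equally many zeros of $\Gamma$ and of $S$, and $v(\tau(D_0))=1-1/m$.*

*Proof.* Write $D=D_0$. By (12), $v_D(S)=-1$. The minimum is attained in degree $2m$, also in degree $3m$ if $m_2=m$, and in no other degree. Lemma 5 applies with $\sigma=1$. The common degree $d$ of $S_D$ and $\Gamma_D$ is $3m$ if $m_2=m$, and $2m$ otherwise.

Choose $\eta$ with $v(\eta)=1/m$ and write

$$\eta^dS_D(X/\eta)=P(X),\qquad\eta^d\Gamma_D(X/\eta)=P(X)+2F(X),\qquad F=\sum_{k=1}^df_kX^{d-k}.$$

The coefficients of $P$ and $F$ have non-negative valuation, and $2f_1=-\eta\,\tau(D)$. We have to show that $v(f_1)=0$.

By Lemma 2, $G_D-S_D^2$ is the remainder of $-(1-4u^2)^LG_D/G$ on division by $S_D^2$. This function has no zeros in $D$. By (B), it is a constant of valuation $2v_D(S_D)+2$ plus a function of larger $v_D$. By (C), the same holds for its remainder.

Now rescale (13), divide by $4$ and pass to the residue field $\{v\ge0\}/\{v>0\}$, which has characteristic two. With bars for residues and $F_e$ for the even part of $F$, we obtain

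$$\bar F^2+\bar P\bar F_e=\gamma,\qquad\bar P=X^d+\mu X^{d-m}.$$

Here $\gamma$ is a non-zero constant. The form of $\bar P$ comes from the dominant terms of $S$, so $\mu=0$ if $d=2m$ and $\mu\ne0$ if $d=3m$. Set $f_k=0$ outside $1\le k\le d$. Comparing coefficients of $X^{2d-2k}$ gives

$$\bar f_k^{\,2}+\bar f_{2k}+\mu\bar f_{2k-m}=0\quad(1\le k<d),\qquad\bar f_d^{\,2}=\gamma.$$

Suppose that $\bar f_1=0$. The equations for $k=1,2,4,\dots,m$ give $\bar f_2=\bar f_4=\bar f_8=\dots=\bar f_{2m}=0$. If $d=3m$, the equation for $k=2m$ gives $\bar f_{3m}=0$ as well. In both cases $\bar f_d=0$, a contradiction. ∎

**Lemma 7.** *Let $m_j<m$, let $c$ be a zero of $S$ with $v(c)=-1/m_j$, and let $D_j=D(c,0)$. Then $D_j$ contains all $m_j$ zeros of $S$ of that valuation, and exactly $m_j$ zeros of $\Gamma$. Moreover,*

$$v(\tau(D_j))=1-1/m_j\qquad\text{or}\qquad v(\tau(D_j))\ge1.$$

*Proof.* Write $D=D_j$, $d=m_j$ and $\rho=1/d$. The $i$th Taylor coefficient of $S$ at $c$ is $\sum_kc_k\binom{2k}ic^{2k-i}$. By (6) and (11), the term with $2k-i=l$ has valuation $s(i)+s(l)-l\rho$.

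For even $l$ we have $s(l)-l\rho\ge\nu(\rho)$ by definition. For odd $l$ the same follows from $s(l)=s(l-1)+1$. The coefficient with $i=0$ vanishes, and $s(i)\ge1$ otherwise. Hence

$$v_D(S)\ge\nu(\rho)+1.$$

On the other hand, factoring $S$ over its zeros $\zeta$ gives

$$v_D(S)-\nu(\rho)=\sum_\zeta\big[\min(0,v(c-\zeta))-\min(-\rho,v(\zeta))\big].$$

A zero with $v(\zeta)\ne-\rho$ contributes nothing. Each of the $d$ other zeros contributes at most $1/d$, with equality only if it lies in $D$. So all of them lie in $D$, and

$$v_D(S)=\nu(\rho)+1\le2-m_1/d\le-2.$$

Lemma 5 now applies with $\sigma=1-\rho$ and $v_D(S_D)=0$. It gives the number of zeros of $\Gamma$, and

$$F=\Gamma_D-S_D=f_1(u-c)^{d-1}+f_2(u-c)^{d-2}+\cdots,\qquad v(f_k)\ge1-\rho,$$

where $f_1=-\tau(D)$. The polynomial (13) has degree at most $2d-2$. Its coefficient in that degree is

$$-f_1^2+2\big(f_2-(d-1)cf_1\big),$$

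and by Lemma 5 it has valuation at least $2$. Therefore

$$v(f_1)+v\big(f_1+2(d-1)c\big)\ge2-\rho.$$

If $v(f_1)>1-\rho$, the second term equals $1-\rho$, and so $v(f_1)\ge1$. ∎

By (12), Lemma 5 also applies to $D(0,-\frac12)$, which thus contains exactly $2n$ zeros of $\Gamma$. The discs of Lemmas 6 and 7 are disjoint subsets of it and account for all these zeros. The valuations $1-1/m$ and $1-1/m_j$ are pairwise different, so their contributions cannot cancel. We conclude that $\tau=\tau(D(0,-\frac12))$ satisfies

$$\tfrac12\le v(\tau)<1.\tag{14}$$

### 5.3 The zeros of $M_1$

**Proposition 8.** *The polynomial $M_1$ has degree $L-1$, and all its zeros lie in $\mathbb D$. Its leading coefficient has valuation $2v(a_L)+1+\theta$, where $1\le\theta<2$.*

*Proof.* Put $\xi=1/(2u)=1+2/(w-1)$. Then $w\notin\mathbb D$ means $v(\xi-1)>0$, and $w=\infty$ corresponds to $\xi=1$. We expand $\Phi(\xi)=\Delta(w)/M(w)=\Gamma(u)/S(u)$ on $v(\xi)=0$. Below, $\kappa$ is a non-zero constant and $Y$ is a convergent Laurent series whose coefficients have valuation at least $2$. Such a series satisfies

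$$v(Y(\xi)-Y(1))\ge2+v(\xi-1).$$

First let $n\ge2$ and $D=D(0,-\frac12)$. By (10), $\Gamma$ has degree $L$, so it has one zero $u_*$ outside $D$. The two highest non-zero coefficients in (10) show that the squares of the zeros of $\Gamma$ add up to $(L4^{2n}-c_n^2)/4^L$. This sum has valuation $2s(n)-2L\le-8$, whereas the zeros in $D$ contribute valuation at least $-1$. Hence $v(u_*)\le-4$.

The coefficient of $\xi^k$ in $u^{-2n}S_D$ has valuation at least $k/2$, and the constant term is $1$. By Lemma 5, the coefficient of $\xi^k$ in $u^{-2n}(\Gamma_D-S_D)$ has valuation at least $1+k/2$. It equals $0$ for $k=0$ and $-2\tau$ for $k=1$. Therefore

$$\Phi=\kappa\left(1-\frac{1}{2u_*\xi}\right)\frac{\Gamma_D}{S_D}=\kappa\big(1-2\tau\xi+Y(\xi)\big).$$

We put $\theta=v(2\tau)$, which lies in $[\frac32,2)$ by (14).

If $n=1$, then $S=1-6u^2$ and $G=64u^6-12u^4$. So $\Gamma$ is a multiple of $u^2(u-u_*)$ with $u_*^2=3/16$, and

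$$\Phi=\kappa\left(1-\frac1{2u_*\xi}+\frac23\xi^2+Y(\xi)\right).$$

Here we put $\theta=v(1/(2u_*))=1$. Note that $v(\xi^2-1)>v(\xi-1)$ when $0<v(\xi-1)<\infty$.

In both cases $v(\Phi(\xi))=v(\kappa)$ for $v(\xi-1)>0$. This value is $0$, because $\Phi(1)=-a_L/a_0=1/\prod_iz_i$. The expansions also give

$$v(\Phi(\xi)-\Phi(1))=\theta+v(\xi-1).$$

Since $M_1/\Delta=1/\Phi(\xi)-1/\Phi(1)$ and all zeros of $\Delta$ lie in $\mathbb D$, we find

$$v(M_1(w))=2v(a_L)+1+\theta+(L-1)\,v(w-1),\qquad w\notin\mathbb D.$$

Thus $M_1$ has no zeros outside $\mathbb D$. Letting $v(w)\to-\infty$ gives its degree and the valuation of its leading coefficient. ∎

## 6 Separation of the zeros

### 6.1 Half-integer samples

**Theorem 9.** *Let $\phi$ be a Daubechies scaling function of order $p\ge2$.*

1. *The polynomial $C$ has degree $L-1$, and each of its zeros satisfies $v(z-1)\ge1$.*
2. *The polynomial $B(z)/z$ has degree $L-2$, and each of its zeros satisfies $\frac12\le v(z-1)<1$.*
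3. *We have $v(\phi(L-1))=v(a_L)+\theta$, with $\theta$ as in Proposition 8.*

*Proof.* Modulo $a(z)$ we have $M(z^2)\equiv-2z^L$ and, by (4), $B(z^2)\equiv-zC(z^2)$. The even polynomial $M(z^2)B(z^2)-2z^{2p}C(z^2)$ is thus divisible by $a$, and hence by $a_-$. These two are coprime by (2). Therefore

$$2w^pC(w)\equiv M_1(w)B(w)\pmod{\Delta}.$$

It follows that $2C-M_1$ is the remainder of $M_1\,(w^{-p}B-1)$ on division by $\Delta$ on $\mathbb D$. By (C) and Proposition 4,

$$v_{\mathbb D}(2C-M_1)\ge v_{\mathbb D}(M_1)+\tfrac12.$$

Statement 1 now follows from (B) and Proposition 8. Moreover, the leading coefficients of $2C$ and $M_1$ have the same valuation. The extreme coefficients in (4) give

$$a_L\phi(L-1)=\phi(L-\tfrac12),\qquad a_0\phi(1)=C(0).$$

The first identity proves statement 3 and determines the degree of $B$. The second shows that $\phi(1)\ne0$, since $0\notin\mathbb D$.

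By Proposition 4, it remains to show that $B(z)\ne0$ for $z\notin\mathbb E$, $z\ne0$. Let $w=z^2$ and $\delta=1-v(w-1)>0$. We have $v_{\mathbb D}(B)=0$, and $v_{\mathbb D}(C)\le0$ because $C(1)=1$. Using statement 1,

$$v(B(w)/w)\ge-(L-2)\delta,\qquad v(C(w))=v_{\mathbb D}(C)-(L-1)\delta\le-(L-1)\delta.$$

Hence $v(B(w))-v(zC(w))\ge v(z)+\delta$. This is positive if $v(z)\ge0$, and it equals $1-v(z)>0$ otherwise. The two terms in $a(z)B(z)=B(w)+zC(w)$ have different valuations, so $B(z)\ne0$. ∎

For `db2`, the non-zero root of $B$ is $2+\sqrt3$, for which $v(z-1)=\frac12$. The roots of $C$ are $\pm i(2+\sqrt3)$, for which $v(z-1)=1$.

### 6.2 Odd oversampling factors

For odd $q$ the grid does not contain the half-integers. In this case we show that $Z_{2/q}$ is close to the remainder of $z^2B$ modulo $a_-$, and evaluate it at the zeros of $B$.

**Theorem 10.** *If $q\ge3$ is odd, then $B(z)/z$ and $Z_{2/q}$ have no common zero.*

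*Proof.* Let $\beta_1,\dots,\beta_{L-2}\in\mathbb E$ be the zeros of $B(z)/z$. Factoring $B$ and $a_-$ and using Theorem 9, we find

$$v_{\mathbb E}(B/a_-)=\theta+\tfrac{L-2}2-\tfrac L2=\theta-1\ge0.\tag{15}$$

For $x=j/q$ with $0\le j<q$, let $\varepsilon(x)\in\{0,1\}$ be the parity of $j$. Then $x'=(x+\varepsilon(x))/2$ is again a point of this form. Define

$$R_x=z^{\varepsilon(x)}Z_x/B,\qquad\delta=\min_xv_{\mathbb D}(R_x-1),$$

where the minimum runs over these $q$ points. Each $R_x$ is analytic on $\mathbb D$ and satisfies $R_x(1)=1$.

The function $B(z^2)$ has no zeros in $\mathbb E$. Comparing (8) for $x$ and for $0$ therefore gives

$$Z_x=Bg_x-a_-Q_x,\qquad g_x(z)=z^{\varepsilon(x)-2\varepsilon(x')}R_{x'}(z^2),\tag{16}$$

where $Q_x$ is the quotient of $Bg_x$ by $a_-$ on $\mathbb E$. Since $\deg B<L$, it is also the quotient of $B(g_x-1)$. By (C), (7) and (15),

$$v_{\mathbb E}(Q_x)\ge v_{\mathbb E}(g_x-1)\ge\min(\tfrac12,\delta).$$

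From (16) we get

$$R_x=z^{2\varepsilon(x)-2\varepsilon(x')}R_{x'}(z^2)-z^{\varepsilon(x)}a_-Q_x/B.$$

Using $v_{\mathbb D}(z^{\pm2}-1)\ge2$, (7) and $v_{\mathbb D}(a_-)=1$, we obtain $\delta\ge\min(\frac32,\delta+1)$. Hence $\delta\ge\frac32$.

Now take $x=2/q$. Then $x'=1/q$ and $g_x=z^{-2}R_{1/q}(z^2)$. Since $v_{\mathbb E}(z^4-1)\ge2$, we have $v_{\mathbb E}(g_x-z^2)\ge\frac32$. The quotient of $z^2B$ by $a_-$ is

$$Q(z)=-\frac{\phi(L-1)}{a_L}\Big(z-\sum_{i=1}^{L-2}\beta_i-\sum_{i=1}^Lz_i\Big).$$

The two sums together contain an even number of points of $\mathbb E$, so their total has positive valuation. Thus $v(Q(z))=\theta$ at every point of $\mathbb E$. By (C) and (15), $v_{\mathbb E}(Q_x-Q)\ge\theta+\frac12$. Hence $Q_x$ has no zeros in $\mathbb E$.

Finally, (16) gives $Z_x(\beta_i)=-a(-\beta_i)Q_x(\beta_i)$. If $a(-\beta_i)$ were zero, then (4) would give $B(\beta_i^2)=0$ with $\beta_i^2\in\mathbb D$, contrary to Proposition 4. So $Z_x(\beta_i)\ne0$. ∎

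## 7 Discrete duals

### 7.1 Oversampled grids

**Theorem 11.** *Let $\phi$ be a Daubechies scaling function of order $p\ge2$, and let $q\ge2$ be an integer. Put $x=\frac12$ if $q$ is even and $x=\frac2q$ if $q$ is odd. Then the matrix*

$$\big(\phi(t-k)\big)_{t\in T_x,\ |k|\le2p-3}$$

*is invertible. There is exactly one discrete dual $\tilde b$ with oversampling factor $q$ such that $\tilde b_m=0$ whenever $m/q\notin T_x$. It has at most $4p-5$ non-zero entries, all with $1\le m/q\le2p-2$.*

*Proof.* Theorems 9 and 10 verify the hypotheses of Lemma 1. We have $T_x\subset\frac1q\mathbb Z$. For a sequence carried by $T_x$, the conditions (5) with $|k|>2p-3$ hold trivially. The remaining ones form a square system whose matrix is the transpose of the one above. ∎

For $q=2$ the dual is carried by $4p-5$ consecutive grid points. For `db2` the resulting formula for $f=\sum_kc_k\phi(\cdot-k)$ is

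$$c_k=\tfrac{\sqrt3-1}2\,f(k+1)+2f(k+\tfrac32)-\tfrac{\sqrt3+1}2\,f(k+2).$$

Up to normalization, these are the values tabulated in the appendix of [4].

### 7.2 The case without oversampling

**Theorem 12.** *Let $\phi$ be a Daubechies scaling function of order $p\ge2$. There is no compact discrete dual with $q=1$. However, for every $N\ge1$ the periodic collocation matrix*

$$\Big(\sum_{l\in\mathbb Z}\phi(j-k+lN)\Big)_{j,k=0}^{N-1}$$

*is invertible.*

*Proof.* For $q=1$, condition (5) says that $B(z)\sum_m\tilde b_mz^{-m}=1$. This is impossible, because $B$ has $L-2\ge1$ non-zero roots by Theorem 9.

The periodic matrix is circulant, with eigenvalues $B(\omega)$ for $\omega^N=1$. A root of unity $\omega\ne1$ has $v(\omega-1)=2^{1-k}$ if its order is $2^k$, and $v(\omega-1)=0$ otherwise. By Theorem 9, only $\omega=\pm i$ could be zeros of $B$. Since $B$ is real, both would then be zeros. Equation (4) would give $B(-1)=0$, whereas $-1\in\mathbb D$. ∎

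## 8 Concluding remarks

A Daubechies scaling function of order $p\ge2$ has a compact discrete dual on $\frac1q\mathbb Z$, with $q$ a positive integer, if and only if $q\ge2$. The dual is found from one invertible linear system of size $4p-5$. Periodization and tensor products then give the sparse matrix $Z$ of [4], so the discrete AZ algorithms of that paper are available for every order and every real spectral factor.

The method shows that certain numbers are non-zero, and we have not derived bounds for their ordinary size. In particular, we give no estimate for $\|\tilde b\|_{\ell_2}$, which enters the error bound of [4] and grows quickly with $p$ in the examples there. Likewise, Theorem 12 excludes zeros of $B$ at roots of unity only. It does not establish that $B$ has no zeros on the whole complex unit circle, which is the hypothesis of Walter's sampling theorem [14] and would make periodic interpolation stable uniformly in $N$.
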